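# Mixing Times via Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lovász and Winkler sorted the mixing measures of a finite Markov chain into five groups, the members of each group being equal up to constant factors. We give a short, self-contained proof of this classification. Instead of building and modifying stopping rules, we study functions that drop by at most 1 per step in expectation. Such a function cannot exceed its median by more than the time needed to hit a set of measure 1/2, and this observation settles the main inequalities for three of the groups.

## 1 Introduction and preliminaries

The cost of sampling with a Markov chain depends on what is asked of the sample. It may have to be exact, close in total variation, close pointwise, or independent of the previous sample. The start may be arbitrary or already spread out, and the rule for stopping may or may not see the walk. Each choice gives a notion of mixing time.

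Aldous [1] proved that many such notions are equivalent for reversible chains, and Aldous, Lovász and Winkler [3] took up general chains. The full classification is the main result of Lovász and Winkler [10]. Its proof uses exit frequencies, the chain and threshold rules, a minorization obtained by composing optimal rules, and a series of perturbation lemmas.

Parts of it have been revisited since. Oliveira [13] and Peres and Sousi [14] related mixing to the hitting times of large sets, and Griffiths, Kang, Oliveira and Patel [6] showed that sets of measure 1/2 suffice. Hermon [7] characterized the relaxation time by stationary hitting times. This was a conjecture of Aldous and Fill [2], and it is stated in [10] with only one direction proved.

Our aim is a shorter proof of the whole classification. Call a function $f$ on the states *slow* if its expected decrease in one step is always at most 1. To get from state $i$ to the set $\{f\le a\}$ then takes at least $f(i)-a$ steps on average. Taking $a$ to be a median gives

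$$\max f\ \le\ \operatorname{median} f+\mathcal T,$$

where $\mathcal T$ is the worst hitting time of a set of measure at least 1/2. Applied to the columns of the hitting time matrix and to their sums, this inequality does most of the work for the forget, mixing and reset groups. A version with two levels handles the relaxation group, and counting visits in a time window handles the maxing group. No chain, threshold or filling rule is needed, nor the theory of halting states, nor any perturbation lemma.

Several ingredients are borrowed, although all are proved below. Lemmas 4.1, 4.2 and 4.6(a) are due to Lovász and Winkler [8, 9, 11]. The matrix viewpoint appears in [10, §4.4] and [4]. Walking first to a large level set is a device found in [10, Theorem 5.10], [6] and [14], and the inequality $\mathcal S\le\mathcal T$ is from [6]. Geometric stopping times are used in [14], where they are credited to Schramm. Comparing the levels $a$ and $2a$ is Maz'ya's capacitary method [12]. The final correcting step in Section 5.4 comes from [10], and Section 5.6 is a condensed form of the argument given there.

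Two side assertions of [10] are false as printed. We give a counterexample (Example 2.1) and prove corrected forms. Everything else in Theorems 3.1–3.8 of [10] is proved as stated.

### 1.1 Preliminaries

Fix an irreducible chain $X_0,X_1,\dots$ on a finite set $V$ with $|V|\ge2$, with transition matrix $P$ and stationary distribution $\pi$. Put $\Delta=I-P$ and $\hat\pi=\min_i\pi_i$, and let $\Pi$ be the matrix with all rows $\pi$. Thus $f$ is slow if $\Delta f\le1$.

Distributions are row vectors, so $\sigma f=\sum_i\sigma_if(i)$. Inequalities between vectors or matrices are entrywise, and $d$ is total variation distance. We write $\langle f,g\rangle=\sum_i\pi_if(i)g(i)$, and $\|\cdot\|$ for the associated norm and operator norm. A stochastic matrix preserving $\pi$ has norm 1. The *reverse chain* has as its matrix the adjoint $\overleftarrow P$ of $P$, and its parameters carry the same arrow.

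We use without proof only optional stopping (including Wald's identity) and the minimax theorem. The latter says that $\min\max=\max\min$ for a bilinear function on a product of two compact convex subsets of Euclidean spaces.

## 2 Access times and mixing times

### 2.1 Definitions

Except for $\mathcal T$ and the general form of $\mathcal L$, the definitions are those of [10].

**Access times.** A *stopping rule* from $\sigma$ to $\tau$ is a randomized stopping time $\Gamma$ such that $X_\Gamma\sim\tau$ when $X_0\sim\sigma$. The least mean length $\mathsf E\Gamma$ of such a rule is $\mathcal H(\sigma,\tau)$. If the second argument is a set of distributions, we minimize over it. If it is a nonempty set $A$ of states, $\mathcal H(\sigma,A)$ is the expected hitting time of $A$.

**Mixing, forgetting and resetting.** These three times are

$$\mathcal H=\max_\sigma\mathcal H(\sigma,\pi),\qquad \mathcal F=\min_\tau\max_\sigma\mathcal H(\sigma,\tau),\qquad \mathcal I=\sum_i\pi_i\mathcal H(i,\pi).$$

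A subscript $\varepsilon$, $\overline\varepsilon$ or $\underline\varepsilon$ on $\mathcal H$ or $\mathcal F$ relaxes the target $\tau$ (which is $\pi$ for $\mathcal H$). We then accept any $\tau'$ with $d(\tau',\tau)\le\varepsilon$, with $\tau'\le(1+\varepsilon)\tau$, or with $\tau'\ge(1-\varepsilon)\tau$, respectively.

**Restricted rules and starts.** We write $\mathcal B$ in place of $\mathcal H$ if the rule must be *blind*, that is, independent of the walk. We write $\mathcal U$ if it must moreover be uniform on some $\{0,\dots,t-1\}$. The rule may still depend on $\sigma$. A tilde on $\mathcal H$, $\mathcal B$ or $\mathcal U$ restricts the maximum to *warm* starts $\sigma\le2\pi$. The *maxing time* $\mathcal M$ is the least $s$ such that every $\sigma$ has a rule to $\pi$ with $\Gamma\le s$. Further,

$$\hat{\mathcal H}=\max_A\pi(A)\,\mathcal H(\pi_A,\pi),\qquad \mathcal H^*=\sup_\varepsilon\ \max_{\sigma\le(1+2\varepsilon)\pi}\mathcal H\big(\sigma,\le(1+\varepsilon)\pi\big),$$

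where $\pi_A$ is $\pi$ conditioned on $A$. Our proof applies whether the supremum is over $0<\varepsilon<1/4$ or over all $\varepsilon>0$.

**Approximate independence.** $\tilde{\mathcal I}_\varepsilon$ is the least $t$ such that every $\sigma\le(1+\varepsilon)\pi$ has a rule of mean length at most $t$, ending in a distribution $\le(1+\varepsilon)\pi$, with

$$|\mathsf P(X_0\in A,X_\Gamma\in B)-\mathsf P(X_0\in A)\mathsf P(X_\Gamma\in B)|\le\varepsilon\quad\text{for all }A,B\subseteq V.$$

**Hitting sets.** Put

$$\mathcal S=\max_{i,A}\pi(A)\mathcal H(i,A),\qquad\tilde{\mathcal S}=\max_A\pi(A)\mathcal H(\pi,A),\qquad\mathcal T=\max_{i,\ \pi(A)\ge1/2}\mathcal H(i,A).$$

**Discrepancy.** With $G_{ij}=\mathcal H(i,j)-\mathcal H(\pi,j)$, put

$$\mathcal Z=\max_i\sum_j\pi_j|G_{ij}|,\qquad\mathcal A=\max_j\sum_i\pi_i|G_{ij}|,\qquad\tilde{\mathcal Z}=\max_{\sigma\le2\pi}\sum_j\pi_j|(\sigma G)_j|.$$

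**Relaxation time.** Following Chatterjee [5], let $\mathcal L$ be the least constant such that $\|f-\pi f\|\le\mathcal L\|\Delta f\|$ for all $f$. For reversible chains this is $1/(1-\lambda_2)$, as in [10].

### 2.2 An example

**Example 2.1 (Two states).** Let $\pi=(1-c,c)$ with $c\le1/2$, and let $P=\Pi$. Then $G_{ij}=1-\delta_{ij}/\pi_j$, so $\tilde{\mathcal Z}=2c$, while $\tilde{\mathcal S}\ge c\,\mathcal H(\pi,2)=1-c$. Hence $\tilde{\mathcal S}$ is not bounded by a constant multiple of $\tilde{\mathcal Z}$, contrary to Theorem 3.5 of [10]. The inequality holds in the opposite direction.

For $c=1/2$ we have $\mathcal M=1$, and taking one step with probability 1/2 shows that $\tilde{\mathcal B}_{\overline{1/2}}\le1/2$. So the bound $\mathcal M\le\ln(1/\hat\pi)\tilde{\mathcal B}_{\overline{1/2}}$ in Theorem 3.7 of [10] needs a constant factor.

## 3 Main results

Fix $0<\varepsilon<1/4$. We write $\mathcal X\ll\mathcal Y$ if $\mathcal X\le C\mathcal Y$ with $C$ depending at most on $\varepsilon$, and $\mathcal X\approx\mathcal Y$ if this holds in both directions. The theorems are numbered as in [10].

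### 3.1 Groups of mixing times

**Theorem 3.1 (Mixing group).** $\ \mathcal H\approx\mathcal H_{\underline\varepsilon}\approx\max\{\mathcal F,\mathcal I\}$.

**Theorem 3.2 (Forget group).** $\ \mathcal F\approx\mathcal F_\varepsilon\approx\mathcal F_{\underline\varepsilon}\approx\mathcal H_\varepsilon\approx\mathcal H_{\overline\varepsilon}\approx\mathcal S\approx\mathcal Z\approx\mathcal T$.

**Theorem 3.3 (Reset group).** $\ \mathcal I\approx\tilde{\mathcal H}\approx\hat{\mathcal H}\approx\mathcal A\approx\tilde{\mathcal B}_{\overline\varepsilon}$.

**Theorem 3.4 (Maxing group).** $\ \mathcal M\approx\mathcal B_{\overline\varepsilon}$.

**Theorem 3.5 (Relaxation group).** $\ \tilde{\mathcal Z}\ll\tilde{\mathcal S}\approx\mathcal H^*\approx\mathcal L$.

**Theorem 3.6.** $\ \varepsilon\,\tilde{\mathcal U}_{2\varepsilon}\le\tilde{\mathcal H}_\varepsilon\le\tilde{\mathcal B}_\varepsilon\le\tilde{\mathcal U}_\varepsilon$ *and* $\ \tilde{\mathcal I}_{6\varepsilon}\ll\tilde{\mathcal H}_\varepsilon\ll\tilde{\mathcal I}_{\varepsilon/3}$.

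### 3.2 Relations between groups

**Theorem 3.7.** *We have* $\mathcal L\ll\min\{\mathcal F,\mathcal I\}$ *and*

$$\max\{\mathcal F,\mathcal I\}\le\mathcal H\le\mathcal M\ll\ln(1/\hat\pi)\,\mathcal L\ll\ln(1/\hat\pi)\,\tilde{\mathcal B}_{\overline{1/2}}.$$

**Theorem 3.8.** (a) $\overleftarrow{\mathcal H}=\mathcal H$. (b) $\overleftarrow{\mathcal B}_{\overline\varepsilon}=\mathcal B_{\overline\varepsilon}$. (c) $\overleftarrow{\mathcal I}=\mathcal F$ *and* $\overleftarrow{\mathcal F}=\mathcal I$. (d) $\overleftarrow{\mathcal A}=\mathcal Z$ *and* $\overleftarrow{\mathcal Z}=\mathcal A$.

In particular, the first three groups coincide for reversible chains. Theorem 3.5 does not assume reversibility, and Theorem 3.7 includes the logarithmic bound between the relaxation and maxing groups conjectured in [10]. Hermon [7] also has a characterization of $\tilde{\mathcal S}$ for non-reversible chains, and we claim no priority for these two extensions.

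## 4 Tools

### 4.1 Matrix formulas

The process $f(X_t)+\sum_{k<t}\Delta f(X_k)$ is a martingale with bounded increments. So every rule $\Gamma$ from $\sigma$ to $\tau$ of finite mean satisfies

$$\sigma f-\tau f=\mathsf E\sum_{k<\Gamma}\Delta f(X_k).\tag{1}$$

In particular,

$$\sigma f-\tau f\le\mathcal H(\sigma,\tau)\qquad\text{for slow }f.\tag{2}$$

By irreducibility, $\Delta$ is invertible on functions of $\pi$-mean zero. Let $Z$ be this inverse, extended by zero on the constants. Then

$$\Delta Z=Z\Delta=I-\Pi,\qquad\Pi Z=Z\Pi=0,\qquad\|Z\|=\mathcal L.$$

The function $g_j(i)=-Z_{ij}/\pi_j$ has mean zero and $\Delta g_j=1-1_{\{j\}}/\pi_j$, so it is slow. Applying (1) to the hitting time of $j$ gives $g_j(i)-g_j(j)=\mathcal H(i,j)$. Subtracting the mean over $i$, we get $g_j(i)=G_{ij}$.

Thus the columns of $G$ are slow, and all rows and columns of $G$ have $\pi$-mean zero. Since $\overleftarrow Z$ is the adjoint of $Z$,

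$$\overleftarrow G=G^{\mathsf T},\qquad\overleftarrow{\mathcal L}=\mathcal L.\tag{3}$$

**Lemma 4.1.** $\ \mathcal H(\sigma,\tau)=\max_j(\sigma-\tau)g_j$.

**Proof.** Call the maximum $h$. By (2), it suffices to find a rule of mean length at most $h$. The vector $x=h\pi+(\sigma-\tau)Z$ is nonnegative, has sum $h$, and satisfies $\sigma+xP=x+\tau$. At each visit to a state $j$, continue with probability $x_j/(x_j+\tau_j)$, read as 0 if $x_j=0$.

Let $y^t_j$ be the expected number of exits from $j$ among the first $t$ steps, so that $y^0=0$. If $y^t\le x$, the expected numbers of visits up to time $\min(t,\Gamma)$ are $\sigma+y^tP\le x+\tau$. Hence $y^{t+1}\le x$ and $\mathsf P(\Gamma\le t,X_\Gamma=j)\le\tau_j$. By induction these bounds hold for all $t$. So $\mathsf E\Gamma\le h$, and the law of $X_\Gamma$, being at most $\tau$, equals $\tau$. □

**Lemma 4.2.** $\ \mathcal H=\max_{i,j}G_{ij},\quad\mathcal I=\sum_i\pi_i\max_jG_{ij},\quad\mathcal F=\sum_j\pi_j\max_iG_{ij}$.

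**Proof.** The first two formulas are immediate from Lemma 4.1. For the third, let $w_j=\pi_j\max g_j=-\min_iZ_{ij}$. Then

$$\max_\sigma\mathcal H(\sigma,\tau)=\max_j\frac{(w+\tau Z)_j}{\pi_j}\ \ge\ \sum_j(w+\tau Z)_j=\sum_jw_j.$$

Equality holds for $\tau=\pi-w\Delta$, since then $w+\tau Z=w\Pi$. This $\tau$ has sum 1, and it remains to check that $\tau_j\ge0$. Choose $i$ minimizing $Z_{ij}$, and let $x$ be $w$ plus row $i$ of $Z$. Then $x\ge0$, $x_j=0$ and $x\Delta=\delta_i-\tau$. Hence $\tau_j=\delta_{ij}+(xP)_j\ge0$. □

### 4.2 Level sets

A *median* of $f$ is a number $m$ such that both $\pi(f\le m)$ and $\pi(f\ge m)$ are at least 1/2.

**Lemma 4.3.** *Let $f$ be slow, with median $m$. For every state $i$ and every $a\ge\min f$,*

$$f(i)-a\le\mathcal H(i,\{f\le a\}).\tag{4}$$

*Consequently $\max f\le m+\mathcal T$. In particular,*

$$\max_iG_{ij}\le\mathcal T+\sum_i\pi_i|G_{ij}|\qquad\text{for every }j.\tag{5}$$

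**Proof.** Apply (1) to the hitting time of $\{f\le a\}$, and then take $a=m$. For (5), note that if $\pi f=0$ then $m\le2\pi f^+=\pi|f|$. □

To use all levels at once, let $q(p)=\min\{a:\pi(f>a)\le p\}$, for $0<p<1$, be the decreasing rearrangement of $f$. Thus $\pi(f>q(p))\le p\le\pi(f\ge q(p))$. For $c>1$, putting as much mass as possible on the largest values of $f$ gives

$$\max_{\tau\le c\pi}\tau f=\int_0^1q(u/c)\,du=a+c\,\pi(f-a)^+,\qquad\text{where }a=q(1/c).\tag{6}$$

**Lemma 4.4.** *For every $\sigma$ and $c>1$ there is a slow $f$ with*

$$\mathcal H(\sigma,\le c\pi)=\sigma f-\max_{\tau\le c\pi}\tau f.$$

**Proof.** By Lemma 4.1, the left side is $\min_{\tau\le c\pi}\max_f(\sigma-\tau)f$, where $f$ ranges over the convex hull of the $g_j$. Exchange the minimum and the maximum. □

The next lemma is needed only for the relaxation group.

**Lemma 4.5.** *Let $f$ be any function, and let $a<b$ with $\pi(f>a)\le1/2$. Then*

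$$(b-a)\,\pi(f\ge b)\le8\tilde{\mathcal S}\sum_{i:\,f(i)>a}\pi_i\,(\Delta f(i))^+.$$

**Proof.** Let $A=\{f\ge b\}$, which we may assume nonempty, and let $C=\{f\le a\}$. Let $u(i)$ be the probability that the reverse chain started at $i$ meets $A$ before $C$. The function $v=\overleftarrow\Delta u$ has mean zero, is nonnegative on $A$ and nonpositive on $C$, and vanishes elsewhere. With $\kappa=\sum_{i\in A}\pi_iv(i)$ we get

$$(b-a)\kappa\le\langle v,f\rangle=\langle u,\Delta f\rangle\le\sum_{i\notin C}\pi_i(\Delta f(i))^+.$$

Now $\kappa>0$ is the probability that the stationary reverse chain starts in $A$ and meets $C$ before returning to $A$. Read the stationary forward chain backwards from time $k\ge1$. This shows that it starts in $C$ and first meets $A$ at time $k$ with probability at most $\kappa$. As $\pi(C)\ge1/2$,

$$\mathcal H(\pi,A)\ge\sum_{k\ge0}\big(\tfrac12-k\kappa\big)^+\ge\frac1{8\kappa}.$$

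Hence $\pi(A)\le8\tilde{\mathcal S}\kappa$, and the lemma follows. □

### 4.3 Averaging

A blind rule $N$ acts on distributions through the matrix $\mathsf EP^N$. The geometric rule on $\{0,1,\dots\}$ with mean $t>0$ has matrix $R_t=(I+t\Delta)^{-1}$. Multiplying $I-R_t=tR_t\Delta$ by $Z$ gives

$$R_t-\Pi=\tfrac1t(I-R_t)Z,\qquad\text{and hence}\qquad\|R_{4\mathcal L}-\Pi\|\le\tfrac12.\tag{7}$$

For integers $s\ge0$ and $t\ge1$, the rule that is uniform on the window $[s,s+t)$ has matrix $W_{s,t}=\frac1t\sum_{k=s}^{s+t-1}P^k$.

**Lemma 4.6.** *Let $\Gamma$ be a rule from $\sigma$ to $\tau$.*

(a) $d(\sigma W_{0,t},\pi)\le d(\tau,\pi)+\mathsf E\Gamma/t$.

(b) *If $\tau\le c\pi$, and $\Gamma$ is blind or bounded by $s$, then* $\ \mathsf P(\Gamma\le s)\,\sigma W_{s,t}\le c(1+s/t)\pi$.

**Proof.** The state $X_{\Gamma+k}$ has law $\tau P^k$. This law is within $d(\tau,\pi)$ of $\pi$, and in case (b) it is at most $c\pi$.

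For (a), the number of visits to a set during $[0,t)$ is at most $\Gamma$ plus the number during $[\Gamma,\Gamma+t)$. Take expectations.

For (b), the event $\Gamma\le s$ is independent of the walk, and on it $[s,s+t)\subseteq[\Gamma,\Gamma+s+t)$. Compare the expected numbers of visits to a state in these two windows. □

## 5 Proofs of the main results

Each of Theorems 3.1–3.6 is first restated with explicit constants.

### 5.1 The forget group: proof of Theorem 3.2

**Theorem 5.1.** *We have $\mathcal S\le\mathcal T\le2\mathcal S$ and $\mathcal S\le\mathcal Z\le2\mathcal T$. For $0<\varepsilon<1/2$,*

$$(1-2\varepsilon)\mathcal S\le\mathcal F_\varepsilon\le\mathcal F_{\underline\varepsilon}\le\mathcal F\le\mathcal T+\mathcal Z\le6\mathcal S,$$

$$\mathcal F_\varepsilon\le\mathcal H_\varepsilon\le\mathcal H_{\overline\varepsilon}\le(1+\varepsilon)\ln(1+1/\varepsilon)\,\mathcal S.$$

**Proof.** For a set $A$ of measure $p\in(0,1)$, let $f_A=\sum_{j\in A}\pi_jg_j$. Then $\Delta f_A=p-1_A$, so both $f_A/p$ and $-f_A/(1-p)$ are slow. Put $D=\max_A(\max f_A-\min f_A)$.

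By Lemma 4.3, $f_A$ rises at most $p\mathcal T$ above a median and falls at most $(1-p)\mathcal T$ below it. By (1), applied to the hitting time of $A$, we have $p\,\mathcal H(i,A)\le D$. Hence

$$\mathcal S\le D\le\mathcal T.$$

The rows of $G$ have mean zero, so $\max_{A,i}|f_A(i)|=\mathcal Z/2$. As $\pi f_A=0$, this gives $\mathcal Z/2\le D\le\mathcal Z$.

Now choose $A$, $i$, $k$ with $f_A(i)-f_A(k)=D$. In mean time at most $\mathcal F_\varepsilon$ we can get from $i$ and from $k$ to distributions $\tau'$ and $\tau''$ with $d(\tau',\tau'')\le2\varepsilon$. By (2),

$$D=(f_A(i)-\tau'f_A)+(\tau'-\tau'')f_A+(\tau''f_A-f_A(k))\le p\mathcal F_\varepsilon+2\varepsilon D+(1-p)\mathcal F_\varepsilon.$$

So $(1-2\varepsilon)D\le\mathcal F_\varepsilon$. Averaging (5) over $j$ with weights $\pi_j$ and using Lemma 4.2 gives $\mathcal F\le\mathcal T+\mathcal Z$.

Finally, let $c=1+\varepsilon$, let $\sigma$ be arbitrary, and take $f$ from Lemma 4.4. By (4), $\sigma f-q(p)\le\mathcal S/(1-p)$ for all $p\in(0,1)$. So by (6),

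$$\mathcal H(\sigma,\le c\pi)\le\int_0^1\frac{\mathcal S\,du}{1-u/c}=(1+\varepsilon)\ln(1+1/\varepsilon)\,\mathcal S.$$

The remaining inequalities are immediate from the definitions. □

### 5.2 The mixing group: proof of Theorem 3.1

**Theorem 5.2.** $\ (1-\varepsilon)\mathcal H\le\mathcal H_{\underline\varepsilon}\le\mathcal H$ *and* $\ \max\{\mathcal F,\mathcal I\}\le\mathcal H\le2\mathcal F+2\mathcal I$.

**Proof.** Choose $i,j$ with $G_{ij}=\mathcal H$. If $\tau\ge(1-\varepsilon)\pi$, then $\tau g_j\le\varepsilon\mathcal H$, so $\mathcal H(i,\tau)\ge(1-\varepsilon)\mathcal H$ by (2).

Maximizing (5) over $j$ gives $\mathcal H\le\mathcal T+\mathcal A$. Here $\mathcal T\le2\mathcal S\le2\mathcal F$ by Theorem 5.1 with $\varepsilon\to0$, and $\mathcal A=2\max_j\pi g_j^+\le2\mathcal I$ by Lemma 4.2. The other inequalities are trivial. □

### 5.3 The reset group: proof of Theorem 3.3

**Theorem 5.3.** *We have $\hat{\mathcal H}=\mathcal A/2$ and, for $0<\varepsilon<1$,*

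$$\tfrac12\mathcal A\le\mathcal I\le3\mathcal A,\qquad\tfrac12\mathcal A\le\tilde{\mathcal H}\le\mathcal A,\qquad\tfrac{1-\varepsilon}4\mathcal A\le\tilde{\mathcal B}_{\overline\varepsilon}\le\tfrac2\varepsilon\mathcal A.$$

**Proof.** By (3) and Lemma 4.2, $\mathcal I=\overleftarrow{\mathcal F}$ and $\mathcal A=\overleftarrow{\mathcal Z}$. So Theorem 5.1 for the reverse chain gives $\mathcal I\le3\mathcal A$ and $\mathcal A\le2\overleftarrow{\mathcal T}$. We have just seen that $\mathcal A\le2\mathcal I$.

By Lemma 4.1, $\hat{\mathcal H}=\max_{A,j}\sum_{i\in A}\pi_iG_{ij}=\mathcal A/2$. For a maximizing pair $A,j$, the warm distribution $\sigma_i=\pi_i(1+1_A(i)-\pi(A))$ has $\sigma g_j=\mathcal A/2$. On the other hand, every warm $\sigma$ has $|\sigma-\pi|\le\pi$, so $\sigma g_j\le\mathcal A$ for all $j$. This gives the bounds on $\tilde{\mathcal H}$.

If $\sigma$ is warm, so is $\sigma R_t$. Thus $|\sigma-\sigma R_t|\le2\pi$, and (7) gives $|\sigma R_t-\pi|\le(2\mathcal A/t)\pi$. Hence $\tilde{\mathcal B}_{\overline\varepsilon}\le2\mathcal A/\varepsilon$.

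Conversely, let $A$ be a set attaining $\overleftarrow{\mathcal T}$. Since $\pi(A)\ge1/2$, some warm $\sigma$ equals $2\pi$ outside $A$. Let $N$ be a blind rule from $\sigma$ to some $\tau\le(1+\varepsilon)\pi$. For the reverse chain started at any state $i$,

$$2\,\mathsf P_i(\overleftarrow X_N\notin A)\le\mathsf E_i\big[(\sigma/\pi)(\overleftarrow X_N)\big]=\tau_i/\pi_i\le1+\varepsilon.$$

Walking $N$ steps and then on to $A$ shows that $\overleftarrow{\mathcal T}\le\mathsf EN+\frac{1+\varepsilon}2\overleftarrow{\mathcal T}$. So $\mathsf EN\ge\frac{1-\varepsilon}2\overleftarrow{\mathcal T}\ge\frac{1-\varepsilon}4\mathcal A$. □

### 5.4 The maxing group: proof of Theorem 3.4

**Theorem 5.4.** *For $0<\varepsilon\le1/4$,*

$$\mathcal B_{\overline\varepsilon}\le4\mathcal L\Big\lceil\log_2\frac1{\varepsilon\hat\pi}\Big\rceil,\qquad\mathcal M\le528\,\mathcal B_{\overline\varepsilon},\qquad\mathcal B_{\overline\varepsilon}\le\Big(1+\frac1{2\varepsilon}\Big)\mathcal M.$$

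**Proof.** For $R=R_{4\mathcal L}$, (7) gives $\|R^k-\Pi\|\le2^{-k}$. So $|(R^k)_{ij}/\pi_j-1|\le2^{-k}/\hat\pi$, which proves the first bound.

Let $b=\mathcal B_{\overline\varepsilon}$. A rule started at a state with $\pi_i\le1/2$ must move with probability at least 3/8, so $b\ge3/8$. Put $s=\lfloor12b\rfloor$ and $W=W_{s,10s}$. By Markov's inequality, each state has a blind rule $N$ to a distribution $\le\frac54\pi$ with $\mathsf P(N\le s)\ge\frac{11}{12}$. Lemma 4.6(b) then gives

$$W\le\tfrac{12}{11}\cdot\tfrac54\cdot\tfrac{11}{10}\,\Pi=\tfrac32\Pi.$$

Thus $K=3\Pi-2W$ is stochastic and $|W-\Pi|\le\Pi$. Since $W^k-\Pi=(-K/2)^{k-1}(W-\Pi)$, we get $|W^k-\Pi|\le2^{1-k}\Pi$. For any $\sigma$, the vector

$$x=\tfrac12\pi+\sum_{k\ge3}(\sigma W^k-\pi)$$

therefore satisfies $0\le x\le\sigma W^3$, and by telescoping, $\sigma W^3-x+xW=\pi$. Apply the rule $W$ three times. If this ends at $j$, apply it once more with probability $x_j/(\sigma W^3)_j$. The result is exactly $\pi$, after at most $44s\le528b$ steps.

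For the last bound, apply Lemma 4.6(b) with $c=1$, $s=\mathcal M$ and $t=\lceil\mathcal M/\varepsilon\rceil$. The window rule has mean length $s+(t-1)/2$. □

### 5.5 The relaxation group: proof of Theorem 3.5

**Theorem 5.5.** $\ \tilde{\mathcal Z}\le\mathcal L,\qquad\frac18\tilde{\mathcal S}\le\mathcal L\le64\tilde{\mathcal S},\qquad\frac14\tilde{\mathcal S}\le\mathcal H^*\le16\tilde{\mathcal S}$.

**Proof.** For some warm $\sigma$ and some function $\phi$ with values $\pm1$, we have $\tilde{\mathcal Z}=(\sigma-\pi)Z\phi\le\|\sigma/\pi-1\|\,\|Z\phi\|\le\mathcal L$.

*Bounds on $\mathcal L$.* Let $f$ have median 0. For $a>0$, apply Lemma 4.5 to $f$ and to $-f$ with $b=2a$, and add:

$$a\,\pi(|f|\ge2a)\le8\tilde{\mathcal S}\sum_{i:\,|f(i)|>a}\pi_i|\Delta f(i)|.$$

Integrating over $a$ gives $\frac18\|f\|^2\le8\tilde{\mathcal S}\langle|f|,|\Delta f|\rangle$. Hence $\|f-\pi f\|\le\|f\|\le64\tilde{\mathcal S}\|\Delta f\|$.

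Conversely, let $A\ne V$ attain $\tilde{\mathcal S}$, and let $h(i)$ be the expected hitting time of $A$ for the chain with matrix $R=R_{4\mathcal L}$. Then $h=0$ on $A$ and $(I-R)h=1$ elsewhere. By (7),

$$\pi h=\langle h,(I-R)h\rangle\ge\tfrac12\|h-\pi h\|^2\ge\tfrac12\pi(A)(\pi h)^2.$$

So $\pi(A)\,\pi h\le2$. Wald's identity gives $\mathcal H(\pi,A)\le4\mathcal L\,\pi h$, and therefore $\tilde{\mathcal S}\le8\mathcal L$.

*Bounds on $\mathcal H^*$.* For the same $A$, the function $f=\mathcal H(\cdot,A)$ is slow. With $\varepsilon=\pi(A)/4$, some distribution $\sigma\le(1+2\varepsilon)\pi$ attains this bound everywhere outside $A$. For every $\tau\le(1+\varepsilon)\pi$, (2) gives $\mathcal H(\sigma,\tau)\ge\varepsilon\,\pi f=\tilde{\mathcal S}/4$.

Now let $\varepsilon>0$ be arbitrary, $c=1+\varepsilon$ and $\sigma\le(1+2\varepsilon)\pi$. Take $f$ from Lemma 4.4. If $c\le2$, put $a=q(1/c)$, so that $\pi(f\le a)\ge\varepsilon/c$. Since $\sigma f\le a+(1+2\varepsilon)\,\pi(f-a)^+$, (6) and (4) give

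$$\mathcal H(\sigma,\le c\pi)\le\varepsilon\,\pi(f-a)^+\le\varepsilon\,\mathcal H(\pi,\{f\le a\})\le c\tilde{\mathcal S}\le2\tilde{\mathcal S}.$$

Suppose $c>2$. For $p\le1/2$, Lemma 4.5 with $a=q(p)$ and $b=q(p/2)$ gives $q(p/2)-q(p)\le16\tilde{\mathcal S}$. As $\sigma\le2c\pi$, (6) yields

$$\mathcal H(\sigma,\le c\pi)\le\int_0^1\Big(q\big(\tfrac u{2c}\big)-q\big(\tfrac uc\big)\Big)\,du\le16\tilde{\mathcal S}.\qquad\square$$

### 5.6 Warm approximate mixing: proof of Theorem 3.6

The inequalities $\tilde{\mathcal H}_\varepsilon\le\tilde{\mathcal B}_\varepsilon\le\tilde{\mathcal U}_\varepsilon$ are trivial, so the following suffices.

**Theorem 5.6.** *For $0<\varepsilon<1/4$,* $\ 2\varepsilon\max\{\tilde{\mathcal U}_{2\varepsilon},\tilde{\mathcal I}_{6\varepsilon}\}\le\tilde{\mathcal H}_\varepsilon\le2\tilde{\mathcal I}_{\varepsilon/3}$.

**Proof.** Let $t=\lfloor\tilde{\mathcal H}_\varepsilon/\varepsilon\rfloor+1$, and let $N$ be the uniform rule with matrix $W=W_{0,t}$. Then $\mathsf EN\le\tilde{\mathcal H}_\varepsilon/(2\varepsilon)$, and by Lemma 4.6(a), $d(\sigma W,\pi)\le2\varepsilon$ for every warm $\sigma$. This bounds $\tilde{\mathcal U}_{2\varepsilon}$.

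Next let $\sigma\le(1+6\varepsilon)\pi$, a bound that $W$ preserves. Given $A$, put $\mu_i=\sigma_i(1_A(i)-\sigma(A))$. Then $\pi+\mu/3$ is a warm distribution, so

$$|\mathsf P(X_0\in A,X_N\in B)-\mathsf P(X_0\in A)\mathsf P(X_N\in B)|=|(\mu W)(B)|\le6\varepsilon.$$

This bounds $\tilde{\mathcal I}_{6\varepsilon}$.

Finally, let $\Gamma$ be the rule that the definition of $\tilde{\mathcal I}_{\varepsilon/3}$ provides for the start $\pi$, and run it from a warm $\sigma$. Its mean length at most doubles. With $A_u=\{i:\sigma_i>2u\pi_i\}$,

$$\mathsf P_\sigma(X_\Gamma\in B)=2\int_0^1\mathsf P_\pi(X_0\in A_u,X_\Gamma\in B)\,du\le\mathsf P_\pi(X_\Gamma\in B)+\tfrac{2\varepsilon}3\le\pi(B)+\varepsilon.\qquad\square$$

### 5.7 Relations between groups: proofs

**Proof of Theorem 3.7.** We have $\mathcal L\le64\tilde{\mathcal S}\le64\mathcal S\le64\mathcal F$. For the reverse chain this reads $\mathcal L\le64\mathcal I$, and $\mathcal I\ll\tilde{\mathcal B}_{\overline{1/2}}$ by Theorem 5.3. Since $\hat\pi\le1/2$, Theorem 5.4 with $\varepsilon=1/4$ gives $\mathcal M\ll\ln(1/\hat\pi)\mathcal L$. The other inequalities are trivial. □

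**Proof of Theorem 3.8.** Parts (a), (c) and (d) follow from $\overleftarrow G=G^{\mathsf T}$ and Lemma 4.2.

For (b), let $\mathcal Q_b$ be the set of matrices $\mathsf EP^N$ of blind rules with $\mathsf EN\le b$. It is convex and compact, because the laws on $\{0,1,\dots\}$ of mean at most $b$ form a convex, tight and closed family. By definition, $\mathcal B_{\overline\varepsilon}$ is the infimum of those $b$ for which

$$\max_\sigma\ \min_{Q\in\mathcal Q_b}\ \max_\tau\ \langle\sigma/\pi,\,Q(\tau/\pi)\rangle\le1+\varepsilon.$$

By the minimax theorem, the left side equals $\max_{\sigma,\tau}\min_{Q\in\mathcal Q_b}\langle\sigma/\pi,Q(\tau/\pi)\rangle$. Reversing the chain replaces each $Q$ by its adjoint, which only exchanges $\sigma$ and $\tau$. □
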